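# Approximate Task Assignment For Capacity-Constrained Agents With Rechargeable Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the high level of a learning control hierarchy, which routes agents through a library of recorded trajectories to complete as many tasks as possible. We distinguish *budgets*, which only deplete, from *batteries*, which are refilled at stations. The number of capacities is fixed, depletions are integers, and routes may revisit nodes. Our planners run in time polynomial in the graph size and the capacity values.

Any fixed relative margin on the batteries allows a constant-factor approximation on every directed graph, with all budgets met exactly. No margin is needed for one battery on a reversible graph, provided that budget depletion per unit of battery use varies by a bounded factor. Without a margin, a standard complexity assumption rules out every constant factor for two batteries, and for one battery under arbitrarily slight asymmetry.

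The planners rest on a reduction for battery-free problems: ratio $\alpha$ for one budget gives ratio $\alpha+1+\varepsilon$ for any fixed number of budgets. This is $3+\varepsilon$ on reversible graphs. On directed graphs, our constants use a recent constant-factor algorithm for one budget.

## I. Introduction

This paper asks which capacity dynamics allow a fleet to be routed efficiently, safely and within a constant factor of the optimum.

Vallon, Pinto, Stellato and Borrelli [1] propose a hierarchy in which a low level learns trajectories between tasks and a high level plans routes subject to several capacities. Their guarantees are feasibility and nondecreasing performance, and they leave complexity and convergence for later study. These guarantees do not bound the distance to the optimum. For instance, their terminal constraint keeps an agent out of any unvisited one-way ring of tasks that is longer than the planning horizon. A companion paper [2] adds charging stations, motivated by rovers and electric buses, and routes with a clustering heuristic.

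With one budget and no recharging, the routing problem is *orienteering* [3], [4]. It has a $(2+\varepsilon)$-approximation on undirected graphs [5] and, by a recent preprint, a constant-factor approximation on directed graphs [6]. A second capacity consumed only by serving tasks allows ratio $3+\varepsilon$ on undirected graphs [7]. Capacities consumed by motion are different, because a shortcut for one can be a detour for another.

Tours with refueling are approximated in [8], where all nodes must be visited and each must be sufficiently near a station. General capacity dynamics can be handled by adding the capacity levels to the state and applying submodular orienteering [9]–[11]. That problem is hard to approximate within a nearly logarithmic factor [9], [12].

For $L$ budgets and $R$ batteries, we show how to

1. reduce any fixed number of budgets to one when $R=0$, with a ratio independent of $L$ (Theorem 1);
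2. obtain a constant ratio on arbitrary graphs for fixed $L$, $R$ and battery margin (Theorem 2);
3. remove the margin for one battery on reversible graphs with bounded variation of the depletion rates (Theorem 3); and
4. prove, under a complexity assumption, that item 3 fails with a second battery or with slight asymmetry (Theorem 4).

We know of no earlier constant-factor guarantee for the problems in items 2 and 3. The constants and running times are large, so the results concern what is possible in polynomial time rather than real-time implementation.

Several ingredients are borrowed. Shortening one part of an optimal route to pay for another comes from [3], [4]. We also use greedy coverage with an approximate oracle [13], region growing [14], and Blackwell's potential argument [15]. The link between orienteering and group Steiner hardness follows [9].

## II. Notation

Vector inequalities, quotients and maxima are componentwise. A *walk* may repeat nodes and edges, and edge quantities are summed along it with multiplicity. To *guess* a quantity means to try all its values and keep the best feasible output.

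## III. Problem Formulation

We are given a directed multigraph $G=(V,E)$, tasks $\mathcal T\subseteq V$, and start and end nodes $s,t$, which may coincide. An edge $e$ depletes the budgets by its *cost* $c(e)\in\mathbb Z_{\ge0}^L$, where $L\ge1$. It depletes the batteries by its *use* $b(e)\in\mathbb Z_{\ge0}^R$. The limits are $C\in\mathbb Z_{\ge0}^L$ and $B\in\mathbb Z_{>0}^R$. Some nodes, including $s$ and $t$, are *stations*, where all batteries are refilled.

A *leg* is a walk between stations with use at most $B$. A *trip* is a concatenation of legs. A *mission* is a trip from $s$ to $t$ with cost at most $C$. When $R=0$, every $s$–$t$ walk of cost at most $C$ is a mission.

The *value* of a mission is the number of distinct tasks it visits, and $\mathrm{OPT}$ is the largest value. Unlike [1], we allow an agent to pass through a node again, without further reward. A planner has *ratio* $\rho$ if it attains value at least $\mathrm{OPT}/\rho$.

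The graph is *reversible* if every edge has a reverse edge with the same cost and use.

Throughout, $L$ and $R$ are fixed, and *polynomial time* means polynomial in $|V|$, $|E|$ and the entries of $C$ and $B$. This dependence on the values is unavoidable unless P = NP: for $L=2$, feasibility alone is the constrained shortest path problem.

Graph search over nodes and capacity levels finds, in polynomial time, all cost and use vectors within the limits that are realized by walks or trips between given nodes. We use this freely, and assume that a mission exists and $\mathrm{OPT}\ge1$.

Our subroutine is an $\alpha$-approximation for the case $L=1$, $R=0$, with rational lengths, prescribed endpoints, and zero reward outside $\mathcal T$. Deterministic polynomial-time algorithms achieve $\alpha=2+\varepsilon$ on reversible graphs [5] and an absolute constant $\alpha$ on directed graphs [6].

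## IV. Iterative Hierarchical Control

### A. Low-level controller

We use the agent model of [1], with refilling added. Capacity depletion is nonnegative, the dynamics do not depend on the capacity levels, and each node fixes the remaining states. Recorded trajectories between nodes can therefore be concatenated and replayed.

At iteration $r$, the library $G^r$ has one edge for each recorded trajectory, with depletions rounded up to integers. Old edges are retained. An edge is executed by replay, or by any controller that satisfies the state and input constraints and depletes no more.

### B. High-level controller

Consider $M$ identical agents. Suppose a single-agent planner respects the limits $(C,B)$ and has ratio $\rho$ against missions with limits $(C,B')$, where $B'\le B$. Suppose also that $G^1$ contains such a mission.

At each iteration, plan for the agents in turn, removing the tasks already assigned. Execute the new fleet plan, or the previous one if it visits more tasks.

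### C. Properties

**Proposition 1.** *Every executed plan is feasible, and the number of completed tasks never decreases. At iteration $r$, this number is at least $1/(\rho+1)$ times the best total value of $M$ missions in $G^r$ with limits $(C,B')$.*

*Proof.* The first two claims hold because old edges remain executable. Let $U$ be the set of tasks in the new plan, and let $S_1,\dots,S_M$ be the task sets of an optimal fleet. Agent $i$ adds at least $|S_i\setminus U|/\rho$ tasks. Hence $\rho|U|\ge|\bigcup_iS_i|-|U|$. ∎

The benchmark is the best plan supported by the library. We do not claim that the low level finds optimal trajectories. From now on we consider one agent.

## V. Planning With Budgets

In this section $R=0$. The planner combines the budgets into one length, using prices that rise when a budget is overspent.

### A. Policy Formulation

Fix a rational $\varepsilon\in(0,1)$ and define the constants

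$$m=\lceil L/\varepsilon\rceil,\quad \Lambda=\frac{4Lm}{\varepsilon^2},\quad \beta=\frac1{3\Lambda m^2},\quad \sigma=\frac{\beta^3}{9},\quad H=m\Big(1+\frac{\Lambda}{\sigma}\Big).$$

The planner guesses $k=\mathrm{OPT}$ and a vector $d$ with $d_l\in\{\tfrac12,1,2,\dots,C_l\}$. It sets

$$\operatorname{len}(W)=\sum_l c_l(W)/d_l,\qquad \lambda=\frac{4Lm}{\varepsilon k}.$$

The *block routine* takes endpoints $u,u'$, a cost limit $\gamma$, a price vector $\mu>0$ and a task set $A$. For every pair of nodes and every integer vector $0\le x\le C$, it calls the $\alpha$-approximation with lengths $\langle\mu,c\rangle$, limit $\langle\mu,x\rangle$ and tasks $A$. The outputs are *oracle walks*.

A *chain* is a $u$–$u'$ walk

$$W_0\,O_1\,W_1\cdots O_q\,W_q,\qquad q\ge0,$$

where the $O_i$ are oracle walks and the $W_i$ are arbitrary walks. Each $O_i$ has an integer *credit* $g_i\ge0$, at most the number of tasks of $A$ that it visits. For $i<q$ we also require

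$$\operatorname{len}(W_i)\ge\lambda g_i. \tag{1}$$

The routine returns a chain of cost at most $\gamma$ with maximum total credit. This is a longest path problem on pairs consisting of a node and an accumulated cost. By (1) it has no cycle of positive credit, so it is solvable in polynomial time.

**Algorithm 1.**

1. Guess $k$, $d$, and at most $H$ triples $(u_h,\gamma_h,y_h)$. Here $u_h$ is a node, and $\gamma_h,y_h$ are integer vectors between $0$ and $C$. Set $u_0=s$.
2. For $h=1,2,\dots$, call the block routine from $u_{h-1}$ to $u_h$ with limit $\gamma_h$ and prices $\mu=(\beta\mathbf 1+y_h/d)/d$. Let $A$ be the tasks not visited by the earlier blocks.
3. Return the best concatenation that is a mission.

### B. Properties

Credits can count a task repeatedly. The next lemma chooses $d$ so that repetitions are limited and a few parts of the route pay for small overspending in all the others.

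**Lemma 1.** *Let a mission be cut into $m$ consecutive parts. There are an admissible vector $d$ and at most $L$ parts, called donors, each with a replacement walk between the same endpoints, such that:*

*(a) The total cost does not increase if every donor is replaced as specified and every other part $P$ is replaced by a walk of cost at most $c(P)+d/m$.*

*(b) Suppose $P$ is not a donor, and $Q$ has the same endpoints and $c(Q)\le c(P)+d/m$. Then the edge traversals of $Q$ that lie in closed subwalks have total $\operatorname{len}$ at most $4L$.*

*Proof.* Consider vectors $d$ with the following property. For each $l$, either $d_l=\frac12$, or $d_l$ is a positive integer and there are a donor $P_l$ and a replacement $Q_l$ with

$$c(Q_l)\le c(P_l)+d/m,\qquad c_l(Q_l)\le c_l(P_l)-d_l.$$

Different coordinates must have different donors. The vector $\frac12\mathbf 1$ qualifies. Choose $d$ with the largest coordinate sum.

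If coordinate $l$ has a donor, that part saves $d_l$ and each other part adds at most $d_l/m$. Otherwise each part adds less than one, and hence nothing, by integrality. This proves (a).

Let $P$ be a non-donor. Every walk $Q'$ with its endpoints and $c(Q')\le c(P)+d/m$ satisfies

$$c(Q')\ge c(P)-d. \tag{2}$$

Otherwise $c_l(P)-c_l(Q')>d_l$ for some $l$. We could then raise $d_l$ to this integer and make $P$ its donor. The conditions on the other donors would remain true, contradicting maximality.

Delete any nonoverlapping closed subwalks from $Q$ and apply (2). Their total $\operatorname{len}$ is at most $L(1+1/m)\le2L$. A minimal cover of a union of intervals splits into two families of disjoint intervals, which gives (b). ∎

**Theorem 1 (Many Budgets).** *Let $R=0$, and fix $L$ and $\varepsilon'>0$. There is a deterministic polynomial-time planner with ratio $\alpha+1+\varepsilon'$ that respects every budget. In particular, ratio $3+\varepsilon'$ is attainable on reversible graphs.*

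*Proof.* Algorithm 1 makes polynomially many guesses. We exhibit a good one.

Mark the first occurrence of each task on an optimal mission. Cut at the marks of rank $\lceil jk/m\rceil$, $1\le j<m$. Each of the $m$ parts has at most $k/m$ interior marks. Apply Lemma 1. Each donor forms one block, with $y=0$ and with $\gamma$ equal to the cost of its replacement.

*Pieces.* Scan the interior marks of a non-donor $P$, starting a *piece* at the first unprocessed mark. When the piece has $a$ marks, consider the later marks whose $\operatorname{len}$-distance along $P$ from its end is less than $\lambda a$.

- If there are more than $\varepsilon a$ of them, extend the piece to the last one and repeat.
- Otherwise discard them, close the piece, and start the next.

An extension adds length at most $\lambda/\varepsilon$ per new mark. All pieces together therefore have $\operatorname{len}$ at most $\lambda k/\varepsilon=\Lambda$. At most $\varepsilon k$ marks are discarded. A piece with $a$ marks is separated from the next piece of $P$ by length at least $\lambda a$.

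*Blocks.* Follow $P$ and accumulate the lengths of the edges inside pieces. When an edge would take the sum above $\sigma$, remove that edge from its piece, end the current block just after it, and reset the sum to zero. Call the remaining portions of pieces *fragments*.

There are at most $H$ blocks in total. The fragments of one block have total $\operatorname{len}$ at most $\sigma$. Every fragment except the last in its block ends a piece, so the gap after it has length at least $\lambda$ times its number of marks.

*Prices.* Process the blocks in order, starting each non-donor with $y=0$. In the current block, replace each fragment $F$ by the oracle walk with the same endpoints and $x=c(F)$. If $F$ has $a$ marked tasks in $A$, give that walk credit $\lceil a/\alpha\rceil\le a$. The result is a chain.

Guess $\gamma$ to be the cost of this chain, so that the block routine returns at least as much credit. Then update

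$$y\leftarrow\max\{0,\ y+\gamma-c(\text{original block})\}.$$

Put $z=y/d$. We claim that $\|z\|_2\le1/m$ throughout.

Assume this holds before a block. Let $p$ and $p'$ be the total costs of its fragments and of their replacements, each divided by $d$. The oracle limits give

$$\langle\beta\mathbf 1+z,\ p'-p\rangle\le0.$$

It follows that $\langle z,p'-p\rangle\le\beta\|p\|_1$ and $\|p'\|_1\le2\|p\|_1/\beta$. Thus $\|p'-p\|_2\le3\|p\|_1/\beta$. Since $\|p\|_1\le\sigma$,

$$\|z_{\rm new}\|_2^2\le\|z+p'-p\|_2^2\le\|z\|_2^2+\Big(2\beta+\frac{9\sigma}{\beta^2}\Big)\|p\|_1=\|z\|_2^2+3\beta\|p\|_1.$$

Summing over the blocks so far gives $\|z_{\rm new}\|_2^2\le3\beta\Lambda=1/m^2$, as claimed.

The vector $y$ dominates the accumulated overspending. The limits $\gamma$ within $P$ therefore sum to at most $c(P)+d/m$. By Lemma 1(a), all limits sum to at most $C$. Our guesses are thus in range, and the output is a mission.

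*Value.* Let $U$ be the set of tasks on the output, and let $g$ be the total credit returned in non-donor blocks.

The output visits every endpoint of a part, so marked tasks outside $U$ are interior marks. At most $Lk/m\le\varepsilon k$ of them lie in donors, and at most $\varepsilon k$ were discarded. The rest lie in fragments and belong to $A$ at every call. Hence

$$\alpha g\ge k-|U|-2\varepsilon k. \tag{3}$$

Suppose that, in a returned chain, $O_i$ meets a later $O_j$. Then $W_i$ lies in a closed subwalk. By (1) and Lemma 1(b), such walks $O_i$ carry credit at most $4L/\lambda$ per part, and at most $\varepsilon k$ overall.

The other oracle walks of a chain are pairwise node-disjoint, and $A$ excludes the tasks of earlier blocks. Therefore $g\le|U|+\varepsilon k$. With (3), this gives

$$|U|\ge\frac{1-(\alpha+2)\varepsilon}{\alpha+1}\,k.$$

A sufficiently small $\varepsilon$ proves the theorem. ∎

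Below, $\bar\alpha$ denotes a ratio supplied by Theorem 1. We take $\bar\alpha=\alpha+2$ on general graphs and $\bar\alpha=4$ on reversible graphs.

## VI. Planning With Batteries

### A. Inserting Closed Trips

Within one leg a battery acts as a budget, so Theorem 1 can plan individual legs. It can also choose among closed trips whose rewards are disjoint.

**Lemma 2.** *Let $D_1,D_2,\dots$ be given closed trips, each based at a station, and let $K_i$ be pairwise disjoint nonempty sets of tasks on $D_i$. Suppose some mission is obtained from an $s$–$t$ trip by inserting the $D_i$, $i\in I$, between its legs. Then a mission of value at least $\sum_{i\in I}|K_i|/\bar\alpha$ can be found in polynomial time.*

*Proof.* Build a battery-free graph on the stations, with one edge for each cost vector at most $C$ realized by a leg between two stations. Attach to the base of $D_i$ a two-way path of $|K_i|$ new nodes. Its first edge costs $c(D_i)/2$ in each direction, and its other edges cost zero. Only the new nodes are tasks. Double all costs and budgets to keep them integral.

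This graph is reversible if $G$ is, and its optimum is at least $\sum_{i\in I}|K_i|$. Apply Theorem 1 and replace each visit to an attached path by the corresponding $D_i$. ∎

### B. Arbitrary Graphs With a Battery Margin

For $\delta\in(0,1]$, call a leg, trip or mission *relaxed* if its battery limit is $(1+\delta)B$. Lemma 2 applies equally to relaxed trips.

**Theorem 2 (Battery Margin).** *Fix $L$, $R$ and a rational $\delta\in(0,1]$. On every directed graph, a deterministic polynomial-time planner finds a relaxed mission of cost at most $C$ and value at least $\mathrm{OPT}/\rho$, where*

$$\rho=O\big(\alpha^2L^2(1+4/\delta)^R\big).$$

In Proposition 1, this planner is run with $B'=\lfloor B/(1+\delta)\rfloor$, so the physical battery limits are respected.

The proof uses a dynamic program that may count tasks repeatedly. Whenever it overcounts badly, its output contains a cheap closed trip with many distinct tasks. These closed trips are collected for Lemma 2.

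*Proof.* *Selecting a battery level.* Put $\Delta=\delta B/4$. Given a vector $\theta$, a leg *serves* a task if it visits it at a position where the use since the start of the leg lies in $[\theta,\theta+\Delta]$. At serving positions of a leg,

$$b(\text{prefix})\le\theta+\Delta,\qquad b(\text{suffix})\le B-\theta,\qquad b(\text{between two positions})\le\Delta. \tag{4}$$

A grid of at most $(1+4/\delta)^R$ choices of $\theta$ covers all levels. Guess one for which an optimal mission serves $k\ge\mathrm{OPT}/(1+4/\delta)^R$ tasks. Assign each of these tasks to one serving position.

Given two stations, a cost limit and a task set $A$, we can find a leg serving at least $1/\bar\alpha$ times as many tasks of $A$ as the best such leg. Guess the nodes at the first and last serving positions, and the costs and uses of the three resulting portions. Realize the outer portions with exactly those costs and uses. Apply Theorem 1 with $L+R$ budgets to the middle portion, all of whose tasks are then served. Call the results *oracle legs*.

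*Creating a reserve.* Let $m=2L+1$. If one optimal leg has at least $k/(2m)$ assigned tasks, an oracle leg can be completed to a mission of value at least $k/(2m\bar\alpha)$, and we are done. Otherwise cut the optimal mission between legs into $m$ trips, each with at least $k/(2m)$ assigned tasks.

For each of these trips $P$, define

$$d_l(P)=\max\{c_l(P)-c_l(Q):\ Q\text{ is a relaxed trip with the same endpoints},\ c(Q)\le c(P)\}.$$

For $l=1,\dots,L$, set aside two remaining trips with the largest $d_l$, and replace them by maximizers in this definition. Let $P$ be the one trip left, and write $d=d(P)$. We obtain a relaxed mission that contains $P$ and has cost at most $C-2d$.

Let $S$ be the set of tasks assigned to $P$, and put $k_0=|S|$. Guess the endpoints of $P$, its cost, $d$ and $k_0$. Define

$$\operatorname{len}(W)=\sum_{l:\,d_l>0}c_l(W)/d_l,\qquad \lambda=36\bar\alpha L/k_0.$$

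*One round.* Initially $A=\mathcal T$. The *credit* of an oracle leg is the number of tasks of $A$ that it serves. By dynamic programming, find a trip $W$ of maximum total credit with the endpoints of $P$ and cost at most $c(P)$. It may contain at most $|V|$ oracle legs of positive credit, joined by arbitrary trips. Complete $W$ to a mission and keep it as a candidate.

If $|S\cap A|\ge k_0/2$, replacing the legs of $P$ by oracle legs shows that

$$\operatorname{credit}(W)\ge k_0/(2\bar\alpha). \tag{5}$$

For an oracle leg of credit $g$, fix one serving position for each counted task, and list these tasks in order as $v_1,\dots,v_g$. Its *core* consists of the $v_i$ with $i\ge g/3$ and $g-i+1\ge g/3$. The core has at least $g/3$ elements.

Scan the oracle legs of $W$, maintaining a stack of intact legs with pairwise disjoint cores. Let $O'$ be the next oracle leg. If its core is disjoint from those on the stack, push it. Otherwise its core shares a task $v$ with that of a stacked leg $O$. Cut out the closed walk between these two occurrences of $v$. Pop $O$ and all legs above it, and do not push $O'$.

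The trip now contains the prefix of $O$ joined to the suffix of $O'$. The removed walk $D$ contains the prefix of $O'$ joined to the suffix of $O$. By (4), both are relaxed legs. Neither is split again during the scan. Thus $D$ is a closed relaxed trip, which we base at the start of any of its legs.

Let $K(D)$ consist of the counted tasks of $O$ from $v$ onward, those of $O'$ up to $v$, and those of the popped legs between them. Each of these three sets has size at least one third of the corresponding credit. Hence

$$|K(D)|\ge\tfrac19\,(\text{credit of }O'\text{ and of all legs just popped}). \tag{6}$$

By (4), every task of $K(D)$ occurs on a leg of $D$ at a position with

$$b(\text{prefix})\le\theta+2\Delta,\qquad b(\text{suffix})\le B-\theta+\Delta. \tag{7}$$

At the end of the scan, a relaxed trip with the endpoints of $P$ remains. The definition of $d$ gives $\sum_Dc(D)\le d$, and so $\sum_D\operatorname{len}(D)\le L$.

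If some $D$ satisfies $\operatorname{len}(D)\le\lambda|K(D)|$, record it, remove $K(D)$ from $A$, and start another round. Otherwise stop. There are at most $|V|+1$ rounds, and the recorded task sets are disjoint.

*The final round.* Suppose first that $|S\cap A|\ge k_0/2$ when the process stops. If the legs counted in (6) carried credit at least $k_0/(4\bar\alpha)$, then

$$\sum_D|K(D)|\ge\frac{k_0}{36\bar\alpha}=\frac L\lambda,$$

and some $D$ would have been recorded. By (5), the final stack therefore carries credit at least $k_0/(4\bar\alpha)$. Its cores are disjoint, so the last candidate has value at least $k_0/(12\bar\alpha)$.

Suppose instead that $|S\cap A|<k_0/2$. The recorded sets that meet $S$ then have total size greater than $k_0/2\ge1/(2\lambda)$. We select some of them, with total size at least $1/(2\lambda)$ and total trip cost at most $d$:

- If one has size at least $1/(2\lambda)$, take it alone.
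- Otherwise add sets until the total size lies in $[1/(2\lambda),1/\lambda]$. Their trips have total $\operatorname{len}$ at most one, and cost nothing in coordinates with $d_l=0$.

For each selected $D$, choose $z\in K(D)\cap S$. At the assigned position of $z$ in $P$, insert two turns around $D$, starting at the position given by (7). The reserve $2d$ pays for all insertions. By (4) and (7), every newly joined leg has use at most

$$(\theta+2\Delta)+\Delta+(B-\theta+\Delta)=(1+\delta)B.$$

Each double turn contains a complete copy of $D$ starting at its base. Lemma 2, applied to all recorded trips, therefore finds a relaxed mission of value at least

$$\frac1{2\lambda\bar\alpha}=\frac{k_0}{72\bar\alpha^2L}.$$

Since $k_0\ge k/(4L+2)$, the best candidate has the claimed value. ∎

### C. One Battery Without a Margin

Let $R=1$. The depletion rates have *spread* $\kappa\ge1$ if some $\nu\in\mathbb R_{>0}^L$ satisfies

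$$b(e)\,\nu\le c(e)\le\kappa\,b(e)\,\nu\qquad\text{for every edge }e.$$

For time and energy, $\kappa$ is the ratio of the largest to the smallest average power on an edge.

**Theorem 3 (Exact Battery).** *Fix $L$. On reversible graphs with one battery and spread $\kappa$, a deterministic polynomial-time planner respects both $C$ and $B$ and has ratio $O(\phi)$, where*

$$\phi=\min\{\kappa,\ (2+\log_2\kappa)^L\}.$$

*The hidden constant is absolute. No assumption is made on the distance from tasks to stations.*

Reversibility gives the following substitute for (4).

**Lemma 3.** *In a reversible graph with one battery, let legs $X$ and $Y$ share a node and each cost at most $\tau$. Then any endpoint of $X$ is joined to any endpoint of $Y$ by a trip of cost at most $4\tau$.*

*Proof.* The common node splits each leg into two walks, one of which has use at most $B/2$. Joining these two walks, reversed as needed, gives a leg from an endpoint of $X$ to an endpoint of $Y$. It costs at most $2\tau$. Traverse $X$ and $Y$ if necessary to reach the specified endpoints. ∎

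*Proof of Theorem 3.* *Separated legs.* We first find an integer vector $\tau\le C$ and legs $X_1,\dots,X_q$ in a decomposition of an optimal mission, with these properties:

- Each $X_i$ costs at most $\tau$.
- The trip between $X_i$ and $X_{i+1}$ costs at least $8\tau$.
- There are disjoint task sets $S_i$ on $X_i$ with total size $k=\Omega(\mathrm{OPT}/\phi)$.

Cut the mission into *stages*, ending each at the first station where its accumulated use reaches $B$. A stage has use in $[B,2B)$ and can be written as at most two legs. The final remainder has use less than $B$ and is one leg. If it visits half the tasks, take it alone.

Otherwise assign at least $\mathrm{OPT}/2$ tasks to stages. Every stage costs between $B\nu$ and $2\kappa B\nu$. There are two ways to select stages.

1. Let $\tau$ be the maximum of the stage costs. Keep every $(\lceil16\kappa\rceil+1)$-th stage, with the best offset.
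2. Classify the stages by the vector with entries $\lfloor\log_2(c_l/(B\nu_l))\rfloor$. There are at most $(2+\log_2\kappa)^L$ classes. Let $\tau$ be the maximum cost in the best class, whose members then cost at least $\tau/2$. Keep every seventeenth member, with the best offset.

Use the better selection and keep the better leg of each selected stage. This gives the three properties, with $\tau>0$.

In this proof, an *oracle leg* is an output of Theorem 1 between two stations with limits $(x,B)$, for some integer vector $x\le C$. As a first candidate, take the best oracle leg that can be completed to a mission. Its value is at least $\max_i|S_i|/4$. We may therefore assume that $|S_i|\le k/3$ for every $i$.

Split the optimal mission between legs into two trips, each containing sets $S_i$ of total size at least $k/3$. The *slack* of a trip $P$ is the largest integer $\omega$ such that some trip with the same endpoints costs at most $c(P)-\omega\tau$.

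Let $P$ be the trip with the smaller slack $\omega$. Shortening the other trip gives a mission that contains $P$ and has unused budget at least $\omega\tau$. Sort the sizes of the sets $S_i$ in $P$ as $a_1\ge a_2\ge\cdots$, padded with zeros, and put

$$k_1=\sum_{i\le2\omega}a_i,\qquad k_2=\sum_{i>2\omega}a_i.$$

*The large sets.* If $\omega<10$, the first candidate has value at least $k_1/72$. Suppose $\omega\ge10$, and guess $\tau$.

Repeatedly compute oracle legs with cost limit $\tau$ for the remaining tasks. Choose one, $Y$, that visits the most, and remove its set $K(Y)$ of remaining tasks. Stop when no task is removed.

Let $S_i'$ consist of the tasks of $S_i$ removed in steps that begin with at least half of $S_i$ remaining. Then $|S_i'|\ge|S_i|/2$. Because $X_i$ is feasible for the oracle, every $K(Y)$ that meets $S_i'$ has size at least $|S_i|/8$.

Consider the $\lfloor\omega/10\rfloor\ge\omega/20$ largest sets $S_i$ in $P$. Their total size is at least $k_1/40$. For each in turn, select a previously unselected $K(Y)$ that meets $S_i'$, if one exists. Let $N$ be the total selected size.

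The sets $S_i$ that cause a selection have total size at most $8N$. For each other set, $S_i'$ is already covered, so these sets have total size at most $2N$. Hence $N\ge k_1/400$.

For each selected $Y$, travel from the start of the corresponding $X_i$ to the start of $Y$, traverse $Y$ forward and backward, and return. By Lemma 3, this costs at most $10\tau$, so the unused budget pays for all these excursions. Apply Lemma 2 to the closed trips formed by each $Y$ and its reverse. It returns a mission of value at least $k_1/1600$.

*The small sets.* Guess $\tau$, the endpoints and cost of $P$, and $g=a_{2\omega+1}$. Use oracle legs for the full task set with cost at most $\tau$. Credit each with its number of tasks, capped at $g$.

By dynamic programming, find a trip of maximum credit with the endpoints of $P$ and cost at most $c(P)$, in which consecutive credited legs are separated by trips of cost at least $8\tau$. Replacing the $X_i$ in $P$ by oracle legs shows that the credit is at least

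$$\tfrac14\sum_i\min\{g,a_i\}=\tfrac14(2\omega g+k_2). \tag{8}$$

Let $O_1,O_2,\dots$ be the credited legs of the output. Call $i$ *bad* if $O_i$ meets some $O_j$ with $j>i$. By Lemma 3, the trip between these two legs can be replaced with a saving of at least

$$8(j-i)\tau-4\tau\ge4(j-i)\tau.$$

The index intervals $\{i,\dots,j-1\}$ cover all bad indices, and a disjoint subfamily covers at least half of them. Making those replacements saves at least $2\tau$ times the number of bad indices. By the definition of slack, at most $\omega/2$ indices are bad.

The other credited legs are pairwise node-disjoint. By (8), they visit at least $k_2/4$ tasks, and the trip can be completed to a mission.

The best candidate therefore has value at least $(k_1+k_2)/1604=\Omega(\mathrm{OPT}/\phi)$. ∎

## VII. Examples

Two families of instances show that Theorem 2 needs its margin, and that Theorem 3 needs both reversibility and a single battery.

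**Theorem 4 (Limits of Exact Recharging).** *Fix $\varepsilon,\eta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\operatorname{polylog}n})$, no polynomial-time planner that respects $C$ and $B$ has ratio $O(\log^{1-\varepsilon}|\mathcal T|)$. This holds with $L=1$ and $s=t$ in each of the following cases:*

*(a) There is one battery, $c=b$, and every edge has a reverse whose use is within a factor $1+\eta$ of its own.*

*(b) There are two batteries, the graph is reversible, every edge costs one, and all edge uses are within a factor $1+\eta$ of each other.*

*Proof.* In the group Steiner problem on a rooted weighted tree, we seek a lightest rooted subtree that meets each of $k$ given groups of nodes. Under the stated assumption, this problem has no polynomial-time $\log^{2-\varepsilon'}k$ approximation for any fixed $\varepsilon'>0$ [12].

Standard scaling makes the weights polynomially bounded integers, at the price of a constant factor. Attaching leaves of weight zero ensures that each node belongs to at most one group.

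Consider the problem of meeting as many groups as possible with a rooted subtree of weight at most $w$. Given ratio $\rho$ for this problem, guess $w$ to be the group Steiner optimum and repeat on the unmet groups. After $O(\rho\log k)$ repetitions all groups are met. Hence $\rho=O(\log^{1-\varepsilon}k)$ is impossible, and it suffices to encode this problem by missions.

List the tree nodes in preorder as $u_1,\dots,u_n$. Let $w_j$ be the weight of the parent edge of $u_j$, with $w_1=0$. Each group becomes one task node, and all other nodes are stations.

*(a)* Take $B$ even and larger than $2n$. A *link* is an edge of use $B$ between stations. Create stations $x_1,\dots,x_{n+1}$, with depot $x_1$. Let $j^+$ be the first index after the subtree of $u_j$, and set $Z=w+2$. Add these directed routes, using new intermediate stations:

- A route of $Z+w_j$ legs from $x_j$ to $x_{j+1}$, which represents taking $u_j$. If $u_j$ belongs to a group, the first leg passes through that task along two edges of uses $B/2-j$ and $B/2+j$. All other legs are links.
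- For $j\ge2$, a route of $Z(j^+-j)$ links from $x_j$ to $x_{j^+}$, which represents skipping the subtree of $u_j$.
- One link from $x_{n+1}$ to $x_1$.

Set $c=b$ and $C=(nZ+w+1)B$. Laps that follow complete routes correspond exactly to rooted subtrees. Such a lap is within budget exactly when its subtree has weight at most $w$.

An agent could also enter a task on route $j$ and leave on route $j'\ne j$. The battery permits this only if $j'<j$. The agent then traverses at least $Z-1$ links to reach $x_{j'+1}$, without advancing beyond $x_j$. Returning to the depot requires reaching $x_{n+1}$, so the total cost is at least $(nZ+Z)B>C$. A second lap also exceeds $C$. The nonempty missions are therefore exactly the intended laps.

Finally, give every edge a reverse whose use and cost are larger by $2n+1$. A reversed link exceeds $B$, and so does any passage through a task that uses a reversed edge. The missions are thus unchanged. A sufficiently large $B=O(n/\eta)$ gives the required asymmetry.

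*(b)* Let $B=(2h,2h)$ with $h=\lceil3n/\eta\rceil$, and let every edge be two-way with cost one. Replace the parent edge of $u_j$ by a path of $(2n+1)w_j+1$ edges of use $(h,h)$. If $u_j$ belongs to a group, join it to that task by two parallel edges with uses

$$(h+j,\ h-j)\qquad\text{and}\qquad(h-j,\ h+j).$$

A passage through a task fits both batteries only if its two offsets cancel. It must therefore return to the tree node it left.

Take the root as depot and set $C=2(2n+1)w+4n$. A depth-first tour of any rooted subtree of weight at most $w$, including its task visits, is a mission. Conversely, a mission crosses each path of the subtree it reaches at least twice, so that subtree has weight at most $w$. ∎

## VIII. Conclusion

Depleting and rechargeable capacities behave differently in task assignment. Without batteries, any fixed number of budgets can be met exactly with a ratio independent of that number. With batteries, a fixed margin gives a constant ratio on every graph. The margin can be removed for one battery on reversible graphs of bounded spread. Under the stated complexity assumption, it cannot be removed for two batteries or for slightly asymmetric motion. Proposition 1 transfers the positive results to fleets at every learning iteration.

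Two questions remain open. We do not know the best dependence on the margin in Theorem 2, or whether the ratio in Theorem 3 must depend on the spread.
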